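# The Ramanujan de-shape on a fine frequency grid: highly composite periods and a logarithmic bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ramanujan de-shape (RDS) of Chen and Wu estimates the fundamental frequency of a non-sinusoidal oscillation by searching the frequency axis of the spectrogram for integer periods. These integers only count frequency bins, whose width $\Delta$ is chosen by the user. We ask what the RDS reports as $\Delta\to0$. First, we identify the limit of its fit for a fixed bandwidth $F$. Second, we prove that it locates arbitrary real fundamental frequencies when $F\to\infty$ and $F\Delta\log^2(1/\Delta)\to0$, and that this fails when $F\Delta\to\infty$. Third, we show that it does not select the nearest bin. When the spectrogram is a sum of cosines, the solution concentrates on bins whose indices have, up to a constant factor, the largest possible number of prime factors. For a single cosine, the fundamental frequency is underestimated on average by exactly the order $1/(F\log(1/\Delta))$. Refining the grid therefore helps only logarithmically.

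## 1. Introduction

A heartbeat is not a sinusoid. At each moment the spectrogram of an electrocardiogram shows a comb of harmonics, and the spacing of the teeth is the heart rate. The de-shape algorithm [7] reads this spacing from a cepstrum. Chen and Wu [4] proposed to read it from an $l_1$ penalized regression on shifted Ramanujan sums, and called the method the Ramanujan de-shape (RDS).

Ramanujan sums describe integer periods. In a DNA sequence the period is an integer by nature. In the RDS it is the heart rate divided by the bin width $\Delta$. This ratio is almost never an integer, and zero padding makes $\Delta$ as small as we wish. Three questions follow.

- **(Q1)** Does the RDS have a limit as $\Delta\to0$?
- **(Q2)** Does it find a fundamental frequency that is not a multiple of $\Delta$?
- **(Q3)** Which bins does it select, and how fast does its error decrease?

We answer them for the dictionary and the quadratic penalty used for the RDS in [4]. Theorem 1 gives the limit. Theorem 2 answers (Q2) affirmatively for general combs, and Proposition 1 shows that its condition on $\Delta$ is sharp up to a squared logarithm.

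For (Q3), experience with the Lasso on fine grids suggests the bins adjacent to the truth, with an error of order $\Delta$. Theorems 3 and 4 show that this is false even for the simplest noiseless spectrogram. For every fixed prime $\ell$, almost all the weight of the solution goes to bins divisible by $\ell$. If the true period is exactly an odd number of bins, the share of the true bin tends to zero. The average error has a definite sign and decays like $1/\log(1/\Delta)$.

We use the following notation. Put $\mathrm e(t)=e^{2\pi it}$ and $\hat h(\eta)=\int h(u)\mathrm e(-\eta u)\,du$, where functions on $[0,1]$ are extended by zero. The Euler totient is $\phi$, and $(k,p)$ is the greatest common divisor. On $\mathbb C^N$ we set $\langle v,v'\rangle=N^{-1}\sum_{n=0}^{N-1}v(n)\overline{v'(n)}$, with norm $\|\cdot\|$. We identify $v$ with the step function $v(\lfloor Nu\rfloor)$ on $[0,1)$. We write $X\gtrsim Y$ if $X\ge Y/C$ for a constant $C>0$, and $X=\Theta(Y)$ if $X\gtrsim Y\gtrsim X$.

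Section 2 recalls the algorithm and earlier work. Section 3 contains the results and their proofs. Section 4 discusses their scope.

## 2. Mathematical background

### 2.1. The Ramanujan de-shape

Keep $N$ bins of width $\Delta\le1$, and put
$$F=N\Delta\ge1,\qquad L=\log(1/\Delta),\qquad \xi_n=n\Delta,\qquad u_n=n/N .$$
At a fixed time $t$ the input is $y(n)=|V_f(t,\xi_n)|^\gamma$, where $V_f$ is the short-time Fourier transform of the signal and $\gamma>0$.

The $p$th Ramanujan sum is $c_p(n)=\sum_{1\le k\le p,\ (k,p)=1}\mathrm e(kn/p)$. Fix $T_{\max}>0$ and $\lambda>0$. An *atom* is a pair $a=(p,j)$ with $1\le p\le P_{\max}=\lfloor T_{\max}/\Delta\rfloor$ and $0\le j<\phi(p)$. We attach to it
$$\mathbf c_a(n)=c_p(n-j),\qquad T_a=p\Delta,\qquad s_a=j/p .$$
The period $T_a$ along the frequency axis is the fundamental frequency that the atom reports.

Write $Ax=\sum_ax_a\mathbf c_a$ for real coefficients $x_a$. Let $x^\star$ be any minimizer of
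$$J(x)=\tfrac12\|y-Ax\|^2+\lambda W(x),\qquad W(x)=\sum_aT_a^2|x_a| . \tag{1}$$
This is the program of [4] with penalization function $\zeta(p)=p^2$, coefficients $p^2x_a$ and tuning parameter $N\Delta^2\lambda$. We call $W$ the *weight*, and write $W(x;\,\cdot\,)$ for the part of the sum over the atoms satisfying a condition. The RDS displays the bins $p$ used by $x^\star$, and masks submultiples of the fundamental frequency with the spectrogram.

### 2.2. Duality

A real vector $v$ is *feasible* if $|\langle v,\mathbf c_a\rangle|\le\lambda T_a^2$ for all $a$. Put $D(v)=\langle y,v\rangle-\frac12\|v\|^2$. Expanding the square gives
$$J(x)-D(v)=\tfrac12\|y-Ax-v\|^2+\sum_a\big(\lambda T_a^2|x_a|-x_a\langle v,\mathbf c_a\rangle\big), \tag{2}$$
and every term is nonnegative when $v$ is feasible.

By standard Lasso duality (see [5]), the residual $v^\star=y-Ax^\star$ is the projection of $y$ onto the feasible set, and $J(x^\star)=D(v^\star)$. Hence $\min J$ is a $C^1$ function of $y$ with gradient $v^\star$. Also $\|v^\star\|\le\|y\|$ and $\lambda W(x^\star)\le\frac12\|y\|^2$.

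### 2.3. Existing results

The dictionary and the quadratic penalty come from Tenneti and Vaidyanathan [11], who also found the minimal data length for identifying integer periods [12]. Chen and Wu [4] analyze the robustness of (1) for fixed $P_{\max}$ and large $N$. Saidi and Atia [9] give support recovery conditions based on coherence. In all these results the signal is a sum of components with integer periods, possibly perturbed. The analysis in [7] allows real frequencies, but it concerns the cepstrum.

For a dictionary that samples a continuous family of atoms, the Lasso converges to a grid-free problem [10]. For smooth kernels, Duval and Peyré [5] show, under a nondegeneracy condition and at low noise, that it selects each true spike and an adjacent grid point. These results do not apply to (1), for the reason given in Section 2.4.

We borrow two methods. One is the localization of a solution by a dual certificate [2, 3]. The other is the weak two-scale limit [1]. Besides the prime number theorem and Mertens' estimate, we use a theorem of Iwaniec [6] in the following form: *there is an absolute constant $C$ such that, for $R\ge2$, every interval of length $CR^2$ contains an integer with no prime factor $\le R$.*

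### 2.4. A key observation on the dictionary

**Lemma 1.** *Let $g$ be continuous on $\mathbb R$ and supported in $[0,1]$, with $\hat g(\eta)=O(\eta^{-2})$. Then*
$$\langle g(u_n),\mathbf c_a\rangle=\sum_{k\in\mathbb Z,\ (k,p)=1}\hat g(kF/T_a)\,\mathrm e(ks_a).$$

*Proof.* Poisson summation gives $N^{-1}\sum_ng(n/N)\mathrm e(-kn/p)=\sum_m\hat g((k+mp)N/p)$. Multiply by $\mathrm e(kj/p)$, sum over the reduced residues $k$, and use $N/p=F/T_a$. ∎

Thus an atom is a comb of period $T_a$ from which the harmonics sharing a factor with $p$ have been sieved out. The bins $p$ and $p+1$ have almost the same period, but their sieves stay different however fine the grid is.

## 3. Theoretical results

### 3.1. Technical lemmas

For fixed $h\in C^1[0,1]$ and $\nu_0>0$, partial summation gives
$$\langle h(u_n)\mathrm e(\nu\xi_n),\mathrm e(\nu'\xi_n)\rangle=O(1/F)\quad\text{if }\ \nu_0\le|\nu-\nu'|\le1/(2\Delta). \tag{3}$$
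For $\nu=\nu'$ the value is $\hat h(0)+O(1/N)$. The next lemma supplies our test vectors.

**Lemma 2.** *Fix $h\in C^2[0,1]$ and $\nu_0>0$, and let $F$ be large. Suppose that $\nu_0\le|\nu|\le1/(4\Delta)$, or that $\nu=0$ and $\hat h(0)=0$. There is a vector $\psi=\psi_{h,\nu}$ with mean zero and entries $O(1)$ such that*
$$N^{-1}\sum_n|\psi(n)-h(u_n)\mathrm e(\nu\xi_n)|=O(1/F).$$
*Moreover, if $p\ge2$ and $k$ is an integer nearest to $\nu T_a$, then*
$$\langle\psi,\mathbf c_a\rangle=\mathbf 1_{(k,p)=1}\Big[\hat h\big(F(k/T_a-\nu)\big)\mathrm e(ks_a)+O(1/F)\Big]+O(T_a^2/F). \tag{4}$$

The indicator vanishes when $k=0$, so it forces $2|\nu|T_a\ge1$. For $p=1$ we have $\langle\psi,\mathbf c_a\rangle=0$. In particular $\langle\psi,\mathbf c_a\rangle=O((1+\nu^2)T_a^2)$ for every atom.

*Proof.* Take a smooth cutoff $0\le w\le1$, supported in $(0,1)$ and equal to $1$ on $[1/F,1-1/F]$, with $\|w'\|_1=O(1)$ and $\|w''\|_1=O(F)$. Then $\widehat{wh}=\hat h+O(1/F)$ and $\widehat{wh}(\eta)=O(F/\eta^2)$.

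Apply Lemma 1 to $g(u)=w(u)h(u)\mathrm e(\nu Fu)$. For $k'\ne k$ we have $|k'/T_a-\nu|\ge|k'-k|/(2T_a)$, so these terms sum to $O(T_a^2/F)$. This proves (4) for $g(u_n)$.

The same computation with $p=1$ shows that $g(u_n)$ has mean $\widehat{wh}(-F\nu)+O(1/F)=O(1/F)$. It also gives $\langle w(u_n),\mathbf c_a\rangle=O(T_a^2/F)$ for $p\ge2$. Subtract from $g(u_n)$ the multiple of $w(u_n)$, of size $O(1/F)$, that makes the mean zero. ∎

Conversely, any prescribed sieve is available close to any real period.

**Lemma 3.** *Let $\omega$ lie in a fixed compact subset of $(1/T_{\max},\infty)$. Let $q$ be squarefree and $R\ge L$, with $\Delta$ and $qR^2\Delta$ sufficiently small. There is $p\le P_{\max}$ with*
$$\phi(p)/p\ge\big(1-O(1/\log L)\big)\phi(q)/q$$
*and the following property. For every real $\rho\in C^3(\mathbb R)$ supported in $[0,\phi(p)/p]$, the vector $x$ with $x_{(p,j)}=\rho(j/p)/p$ and no other nonzero entries satisfies*
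$$(Ax)(n)=\sum_{k\ne0,\ (k,q)=1}\hat\rho(k)\mathrm e(k\omega\xi_n)+O(\varepsilon),\qquad W(x)=\omega^{-2}\|\rho\|_1+O(\varepsilon),$$
*uniformly in $n$, where $\varepsilon=\|\rho\|_{C^3}(1/R+qR^2F\Delta)$.*

*Proof.* By Iwaniec's theorem we can choose $p=qm=1/(\omega\Delta)+O(qR^2)$, where $m$ has no prime factor $\le R$. The integer $m$ has $O(L/\log R)$ prime factors, all larger than $L$. Hence $\phi(m)/m=1-O(1/\log L)$, and $\phi(p)\ge\phi(q)\phi(m)$.

Poisson summation in $j$ gives $(Ax)(n)=\sum_{(k,p)=1}\hat\rho(k)\mathrm e(kn/p)$. For $0<|k|\le R$, the conditions $(k,p)=1$ and $(k,q)=1$ agree. Furthermore $\hat\rho(k)=O(\|\rho\|_{C^3}|k|^{-3})$ and $n/p-\omega\xi_n=O(qR^2F\Delta)$. This proves the first estimate. The second is a Riemann sum. ∎

**Lemma 4.** *Let $\Delta\to0$ and $F\Delta L^2\to0$. Let $v$ be feasible with bounded norm, and let $\omega_N\to\omega>1/T_{\max}$. Suppose that $\langle v,\mathrm e(k\omega_N\xi_n)\rangle\to V_k$ for each $k\ne0$, with $\sum|V_k|^2<\infty$. Then for every squarefree $q$,*
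$$\Big|\sum_{k\ne0,\ (k,q)=1}V_k\mathrm e(ks)\Big|\le\lambda\omega^{-2}\quad\text{for almost every }s\in(0,\phi(q)/q).$$
*In particular $|V_1|\le\frac2\pi\lambda\omega^{-2}$.*

*Proof.* Call the sum $f_q(s)$. Fix a smooth $\rho$ supported in $(0,\phi(q)/q)$, and apply Lemma 3 with $R=L$. The inequality $|\langle v,Ax\rangle|\le\lambda W(x)$ becomes $|\int\rho f_q|\le\lambda\omega^{-2}\|\rho\|_1$ in the limit. This is the first claim. Since $f_1$ is real, $|V_1|\le\|f_1\|_\infty\int_0^1|\cos2\pi s|\,ds$. ∎

### 3.2. The limit for a fixed bandwidth

Let $\mathcal K$ be the closed convex set of real $g\in L^2[0,1]$ with $\hat g(0)=0$ that satisfy
$$|\hat g(F/T)|\le\tfrac2\pi\lambda T^2,\qquad\Big|\sum_{k\ne0,\ (k,q)=1}\hat g(kF/T)\mathrm e(ks)\Big|\le\lambda T^2$$
for all $0<T\le T_{\max}$, all squarefree $q$ and all $0\le s\le\phi(q)/q$.

**Theorem 1 (Fine grid limit).** *Fix $F$ and a real $Y\in C[0,1]$, and let $y(n)=Y(u_n)$. As $\Delta\to0$, the residual $v^\star$ converges in $L^2[0,1]$ to the projection $g^\star$ of $Y$ onto $\mathcal K$.*

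The limit is the dual of a Lasso over sieved combs. The period $T$ has become real, but the arithmetic survives as the independent parameter $q$.

*Proof.* Since $\widehat{g^\star}(\eta)=O(\eta^{-2})$, the function $g^\star$ is continuous on $\mathbb R$. Its samples are feasible by Lemma 1, with $q$ the product of the primes dividing $p$. Therefore $\limsup\|y-v^\star\|\le\|Y-g^\star\|_2$.

Let $g$ be a weak limit point of $v^\star$. The constraint for $p=1$ gives $\hat g(0)=0$. The numbers $V_k=\hat g(kF/T)$ are square summable, being proportional to the Fourier coefficients of a periodization of $g$. Lemma 4 gives the inequalities defining $\mathcal K$ for $T<T_{\max}$ and almost every $s$. The first inequality makes the series uniformly convergent, so both hold everywhere.

Thus $g\in\mathcal K$ and $\|Y-g\|_2\le\|Y-g^\star\|_2$, which forces $g=g^\star$. It follows that $\|y-v^\star\|\to\|Y-g^\star\|_2$, so the convergence is strong. ∎

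### 3.3. Non-integer periods

We now let $F\to\infty$, and assume the following model.

**(M)** There is a countable set $\Lambda\subset\mathbb R$, closed under multiplication by integers, with $1/T_{\max}\notin\Lambda$. There are functions $y_\omega=\overline{y_{-\omega}}\in C[0,1]$ with $\sum_{\omega\in\Lambda}\|y_\omega\|_2^2<\infty$, such that
$$\limsup_{N\to\infty}\Big\|y-\sum_{\omega\in\Omega}y_\omega(u_n)\mathrm e(\omega\xi_n)\Big\|\longrightarrow0$$
as the finite set $\Omega$ increases to $\Lambda$.

One example is a sum of combs $\sum_iE_i(u_n)g_i(\xi_n/T_i)$ with continuous envelopes $E_i$, continuous $1$-periodic profiles $g_i$ and real periods $T_i$. Here $\Lambda=\bigcup_i\mathbb Z/T_i$. Another example is $|V_f|^\gamma$ for a finite train of impulses and any $\gamma>0$, since this function is almost periodic.

**Theorem 2 (Recovery of real periods).** *Assume* (M), *$F\to\infty$ and $F\Delta L^2\to0$, with $\Delta\to0$.*

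*a) For every $\epsilon>0$ there are a finite set $\Omega\subset\Lambda$ and $M>0$ such that*
$$\limsup W\big(x^\star;\ \operatorname{dist}(1/T_a,\Omega)>M/F\big)\le\epsilon .$$

*b) Let $\omega\in\Lambda\cap(1/T_{\max},\infty)$ not be an integer multiple of another element of this set. Then for every $\delta>0$,*
$$\liminf\sum_{|1/T_a-\omega|<\delta}|x^\star_a|\ \ge\ \Big|\int_0^1y_\omega\Big|-\frac{2\lambda}{\pi\omega^2}.$$

For a sum of combs, a) says that only the true fundamental frequencies and their submultiples receive weight, up to an error $O(1/F)$. Part b) says that a true fundamental frequency is detected once $\lambda$ is below an explicit threshold. The quadratic penalty enters through the inequality
$$\mu:=\frac4\pi\sum_{k\ge2}k^{-2}<0.83 .$$

*Proof.* It suffices to find, in every subsequence, a further subsequence along which the claims hold. Indeed, if a) failed, a diagonal choice with $\Omega\uparrow\Lambda$ and $M\to\infty$ would give a subsequence having no such further subsequence.

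We may thus assume that $v^\star(n)\mathrm e(-\omega\xi_n)$ converges weakly to some $v_\omega\in L^2[0,1]$ for each $\omega\in\Lambda$. Then $v_{-\omega}=\overline{v_\omega}$ and $\int v_0=0$. By (3) and Bessel's inequality, $\sum\|v_\omega\|_2^2\le\liminf\|v^\star\|^2$. With (M) this gives
$$\limsup J(x^\star)\le D_\infty:=\sum_{\omega\in\Lambda}\Big(\int y_\omega\overline{v_\omega}-\tfrac12\|v_\omega\|_2^2\Big).$$
Apply Lemma 4 with $\omega_N=\omega+\eta/F$. For $\omega\in\Lambda\cap(1/T_{\max},\infty)$, $\eta\in\mathbb R$, squarefree $q$ and $0\le s\le\phi(q)/q$, we obtain
$$|\hat v_\omega(\eta)|\le\tfrac2\pi\lambda\omega^{-2},\qquad\Big|\sum_{k\ne0,\ (k,q)=1}\hat v_{k\omega}(k\eta)\mathrm e(ks)\Big|\le\lambda\omega^{-2}. \tag{5}$$
As before, the first bound makes the series continuous in $s$.

We next build an almost optimal dual vector. Let $0<\epsilon<0.05$. Take a large finite symmetric set $\Omega_0\subset\Lambda$ and a large number $K$. Put
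$$\chi(\omega)=\max\{0,\ 1-\log m/\log K\},$$
where $m$ is the least positive integer with $\omega\in m\Omega_0$. Put $\chi(\omega)=0$ if there is none. The support $\Omega$ of $\chi$ is finite, $\chi=1$ on $\Omega_0$, and
$$|\chi(k\omega)-\chi(\omega)|\le1-\chi(\omega)+\log|k|/\log K\qquad(k\ne0). \tag{6}$$
Let $T_0=1/(2\max\Omega)$. Choose smooth $h_\omega=\overline{h_{-\omega}}$ with $\int h_0=0$ and
$$\sum_{\omega\in\Omega}\|h_\omega-\chi(\omega)v_\omega\|_2\le\epsilon\min(1,\lambda T_0^2).$$
The vector $v'=\sum_{\omega\in\Omega}\psi_{h_\omega,\omega}$ is real. If $\Omega_0$ is large enough, then $\lim D(v')\ge D_\infty-O(\epsilon)$, whatever $K$ is.

Consider the ratio $|\langle v',\mathbf c_a\rangle|/(\lambda T_a^2)$ along any sequence of atoms. We claim that its upper limit is at most $1+2\epsilon$, and at most $\mu+\epsilon$ if $F\operatorname{dist}(1/T_a,\Omega)\to\infty$.

If $T_a<T_0$, the ratio is $O(1/F)$ by (4). Otherwise, pass to a subsequence on which $1/T_a\to\omega_*$ and $s_a\to s$, and on which the product $q$ of the primes $\le T_{\max}\max\Omega$ dividing $p$ is constant. Then $s\le\phi(q)/q$. If $F|1/T_a-\omega_*|\to\infty$, all terms in (4) tend to zero. We may therefore assume $F(1/T_a-\omega_*)\to\eta$. The limit of $\langle v',\mathbf c_a\rangle$ is then within $\epsilon\lambda\omega_*^{-2}$ of
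$$S=\sum_{k\ne0,\ (k,q)=1,\ k\omega_*\in\Lambda}\chi(k\omega_*)\,\hat v_{k\omega_*}(k\eta)\,\mathrm e(ks).$$
If $\omega_*\notin\Omega$, only $|k|\ge2$ contribute, and (5) gives $|S|\le\mu\lambda\omega_*^{-2}$. This is the only possibility when $F\operatorname{dist}(1/T_a,\Omega)\to\infty$. If $\omega_*\in\Omega$, compare each $\chi(k\omega_*)$ with $\chi(\omega_*)$. By (5) and (6),
$$|S|\le\lambda\omega_*^{-2}\big[\chi(\omega_*)+\mu(1-\chi(\omega_*))+O(1/\log K)\big].$$
Taking $K$ large proves the claim.

Consequently $v'/(1+3\epsilon)$ is eventually feasible. There is also an $M$ such that its ratio is eventually at most $0.9$ whenever $\operatorname{dist}(1/T_a,\Omega)>M/F$. Inserting this vector and $x^\star$ in (2) bounds the weight of those atoms by $O(\epsilon)$. This proves a).

For b), take $\psi=\psi_{1,\omega}$. Then $\langle Ax^\star,\psi\rangle\to\int y_\omega-\hat v_\omega(0)$. By (5), the modulus of this limit is at least the stated bound. Each atom with $|1/T_a-\omega|<\delta$ contributes at most $(1+o(1))|x^\star_a|$.

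Now consider the other atoms. For those with $1/T_a$ within $M/F$ of $\Omega$, the hypothesis keeps every $k/T_a$ away from $\omega$, so they contribute $o(1)$ by (4). The rest contribute $O(\epsilon)$ by a). Letting $\epsilon\to0$ finishes the proof. ∎

Since $N/P_{\max}^2=\Theta(F\Delta)$, Theorem 2 covers lengths from just above $P_{\max}$ to almost $P_{\max}^2$. It does not extend to much longer inputs.

**Proposition 1 (A coarse grid misses the period).** *Let $y(n)=b_0+2b\cos(2\pi\omega\xi_n)$, and let $\Delta\to0$ and $F\Delta\to\infty$. Then $W(x^\star)\to0$ uniformly for $\omega$ in a compact interval of $(0,\infty)$, outside a set of measure $O((F\Delta)^{-1/2})$.*

*Proof.* Put $M=(F\Delta)^{1/2}$. There are $O(1/\Delta)$ points $k/T_a$ near the interval. Remove their neighborhoods of radius $M/F$. For the remaining $\omega$, formula (4) shows that $v=2b\operatorname{Re}\psi_{1,\omega}$ has $\langle v,\mathbf c_a\rangle=O(T_a^2/M)$. Let $x^0$ represent the constant $b_0$ by the atom $(1,0)$. By (2), eventually
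$$\tfrac\lambda2W(x^\star)\le J(x^0)-D(v)=\tfrac12\|y-b_0-v\|^2+\lambda\Delta^2|b_0|\to0 .\qquad∎$$

### 3.4. Which bins are selected

Suppose the window sees impulses at times $t_1,t_2,\dots$ with positive windowed amplitudes $g_1,g_2,\dots$. The spectrogram is then
$$\sum_ig_i^2+\sum_{i<j}2g_ig_j\cos\big(2\pi(t_j-t_i)\xi\big).$$
With two beats there is one cosine, and its period is the instantaneous rate. This motivates the input
$$y(n)=b_0+\sum_{i=1}^r2b_i\cos(2\pi\omega_i\xi_n)+y_{\rm err}(n), \tag{7}$$
where $y_{\rm err}$ is an arbitrary real perturbation. We assume that $\omega_i>1/T_{\max}$, that the ratio of any two of the $\omega_i$ is irrational, and that each cosine is above the threshold:
$$m_i:=b_i-\theta_i>0,\qquad\theta_i:=\lambda/(2\omega_i^2).$$
Fix $0<\kappa<1$. Constants below may depend on $\kappa$, $\lambda$, $T_{\max}$ and the $b_i$, $\omega_i$.

**Theorem 3 (Divisibility of the selected bins).** *Assume* (7) *and $F\le\Delta^{-1+\kappa}$. Suppose that $\mathcal E=\|y_{\rm err}\|+F^{-1/2}+1/L$ is sufficiently small. Then*
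$$W(x^\star)=\sum_im_i\omega_i^{-2}+O(\mathcal E),\qquad W(x^\star;\ \ell\nmid p)=O(\ell\mathcal E),$$
*uniformly over all primes $\ell$.*

The mechanism is as follows. An atom with $\ell\nmid p$ creates an $\ell$th harmonic that the input lacks, and removing it costs weight. A nearby bin divisible by $\ell$ removes it at almost no cost. However, $p$ has room only for the primes up to about $L$. The remaining harmonics must be suppressed by spreading the shifts $s_a$ over a width of order $1/L$.

*Proof.* Write $x=x^\star$.

*Step 1: a dual vector.* Put
$$v^0=(1-C_0/F)\sum_i2\theta_i\operatorname{Re}\psi_{1,\omega_i}.$$
The transform of the constant $1$ on $[0,1]$ satisfies $|\hat1(\eta)|\le1/(\pi|\eta|)$. The integers $k$ in (4) are bounded, and the ratios of the $\omega_i$ are irrational. Hence there is $\gamma_0>0$ such that each atom has at most one pair $(k,i)$ with $k\ge1$ and $|k/T_a-\omega_i|<\gamma_0$.

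If there is no such pair, then $\langle v^0,\mathbf c_a\rangle=O(T_a^2/F)$. If there is one, put $\eta=F(k/T_a-\omega_i)$. Since $2\theta_i/(\lambda T_a^2)=k^{-2}(1+O(|\eta|/F))$, we get
$$\frac{\langle v^0,\mathbf c_a\rangle}{\lambda T_a^2}=\Big(1-\frac{C_0}F\Big)\Big[\frac{\mathbf 1_{(k,p)=1}}{k^2}\int_0^1\cos2\pi(s_a-\eta u)\,du+O(1/F)\Big]. \tag{8}$$
So $v^0$ is feasible for a large constant $C_0$.

Let $\mathcal A_i$ be the set of atoms for which $\eta_a:=F(1/T_a-\omega_i)$ lies in $[-1,1]$, and let $\mathcal A=\bigcup_i\mathcal A_i$. Outside $\mathcal A$ we have $|\langle v^0,\mathbf c_a\rangle|\le\lambda T_a^2/2$. For $a\in\mathcal A$, let $d_a\in[-\frac12,\frac12)$ be congruent modulo $1$ to $s_a$ if $x_a\ge0$, and to $s_a-\frac12$ if $x_a<0$. Taylor expansion and compactness give
$$1-\int_0^1\cos2\pi(d_a-\eta_au)\,du\gtrsim d_a^2+\eta_a^2 .$$

Put $\mathcal G=J(x)-D(v^0)$ and $\mathcal E_1=\mathcal G^{1/2}+\|y_{\rm err}\|+F^{-1/2}$. From (2), (8) and $W(x)=O(1)$ we conclude that
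$$\|v^\star-v^0\|^2+\sum_{a\notin\mathcal A}T_a^2|x_a|+\sum_{a\in\mathcal A}|x_a|(d_a^2+\eta_a^2)=O(\mathcal E_1^2). \tag{9}$$
By Cauchy–Schwarz, $\sum_{\mathcal A}|x_a|(|d_a|+|\eta_a|)=O(\mathcal E_1)$.

*Step 2: a cheap representation of a cosine.* We show that $\mathcal G=O(\mathcal E^2)$, so that $\mathcal E_1=O(\mathcal E)$.

Let $z$ be a small constant multiple of $L$, chosen below. Fix a smooth probability density $\rho_0$ with compact support in $(0,\infty)$, dilated so that $|\hat\rho_0(t)|\le1/16$ for $|t|\ge1$. Put $\rho(s)=z\rho_0(zs)$. Then
$$\hat\rho(1)=1+O(1/z),\qquad\operatorname{Re}\hat\rho(1)=1+O(z^{-2}),\qquad\hat\rho(k)=O((z/k)^4).$$

For each prime $z<\ell\le z^2$, put $\alpha_\ell=4|\hat\rho(\ell)|$, and let $\beta_\ell$ solve
$$\beta_\ell+\overline{\beta_\ell}\,\hat\rho(2\ell)=(1-\alpha_\ell)\hat\rho(\ell).$$
Since $|\hat\rho(2\ell)|\le1/16$, the solution exists and $2|\beta_\ell|\le\alpha_\ell\le1/4$. The function $\tau_\ell(s)=\alpha_\ell+2\operatorname{Re}(\beta_\ell\mathrm e(\ell s))$ thus takes values in $[0,\frac12]$, and
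$$\int\rho(s)(1-\tau_\ell(s))\mathrm e(-\ell s)\,ds=0. \tag{10}$$
We use $\tau_\ell(s)$ as the proportion of the atoms with shift $s$ whose bin is divisible by $\ell$. Precisely, let $q$ range over the squarefree integers that are divisible by every prime $\le z$ and by no prime $>z^2$. Set
$$\rho_q=\rho\prod_{\ell\mid q}\tau_\ell\prod_{\ell\nmid q}(1-\tau_\ell).$$
Here and in the rest of this step, products run over primes in $(z,z^2]$. We have $\rho_q\ge0$ and $\sum_q\rho_q=\rho$.

The $k$th harmonic of this mixture is $U_k=\sum_{q:\,(k,q)=1}\hat\rho_q(k)$, and $U_{-k}=\overline{U_k}$. It vanishes if $k$ has a prime factor $\le z$. Otherwise
$$U_k=\int\rho(s)\prod_{\ell\mid k}(1-\tau_\ell(s))\,\mathrm e(-ks)\,ds .$$
Thus $U_1=\hat\rho(1)$. For $2\le k\le z^2$ only primes $k>z$ remain, so $U_k=0$ by (10).

For $k>z^2$, the product is a trigonometric polynomial whose coefficients have absolute sum at most $1$. Its degree is at most the sum of the primes involved. This sum is at most $k/2$, because these primes are proper divisors of $k$ and all prime factors of $k$ exceed $z$. Hence $U_k=O((z/k)^4)$, and
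$$\sum_{k\ge2}|U_k|=O(z^{-2}). \tag{11}$$

Large $q$ can be discarded. The polynomial multiplying $\rho$ in $\rho_q$ has degree at most $z^4$, so $\|\rho_q\|_{C^3}=O(z^{13})\prod_{\ell\mid q}2\alpha_\ell$. We use Rankin's trick and insert the factor $(q/q_0)^{1/\log z}$. There are $O(z/\log z)$ primes $\le z$, and $\sum_\ell\alpha_\ell=O(z/\log z)$. Therefore
$$\sum_{q>q_0}\prod_{\ell\mid q}2\alpha_\ell\le q_0^{-1/\log z}e^{O(z/\log z)}\prod_\ell(1+2e^2\alpha_\ell)\le\exp\Big(\frac{C_1z-\log q_0}{\log z}\Big)$$
with an absolute constant $C_1$. For $q_0=e^{(C_1+1)z}$ this gives $\sum_{q>q_0}\|\rho_q\|_{C^3}=O(z^{-2})$. We now choose the ratio $z/L$ so that $q_0\le\Delta^{-\kappa/10}$.

Apply Lemma 3 to each $\rho_q$ with $q\le q_0$, taking $\omega=\omega_i$ and $R=\Delta^{-\kappa/4}$. The support condition holds because $\rho$ is supported in $[0,O(1/z)]$, while $\phi(q)/q\gtrsim1/\log z$. The errors sum to
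$$O\big(q_0z^{13}(1/R+q_0R^2F\Delta)\big)=O(\Delta^{\kappa/10}).$$
Adding the resulting vectors and using (11), we obtain $x^{(i)}$ with
$$(Ax^{(i)})(n)=2\operatorname{Re}\big(\hat\rho(1)\mathrm e(\omega_i\xi_n)\big)+O(L^{-2}),\qquad W(x^{(i)})\le\omega_i^{-2}+O(L^{-2}).$$

Let $x^0$ be $\sum_im_ix^{(i)}$ together with the coefficient $b_0$ on the atom $(1,0)$. Then $\|y-Ax^0-v^0\|=O(\mathcal E)$. Moreover, by (3) and $\operatorname{Re}\hat\rho(1)=1+O(L^{-2})$,
$$\lambda W(x^0)\le\sum_i2\theta_im_i+O(L^{-2}),\qquad\langle v^0,Ax^0\rangle=\sum_i2\theta_im_i+O(L^{-2}+1/F).$$
Now (2) yields $\mathcal G\le J(x^0)-D(v^0)=O(\mathcal E^2)$.

*Step 3: testing the $\ell$th harmonic.* Fix $h\in C^2[0,1]$. Let $1\le\ell\le\sqrt F$ be an integer, and put $\psi=\psi_{h,\ell\omega_i}$. By (9), the fit $Ax=y-v^\star$ is within $O(\mathcal E_1)$ in norm of $b_0+\sum_{i'}2m_{i'}\cos(2\pi\omega_{i'}\xi_n)$. So (3) gives
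$$\sum_ax_a\langle\psi,\mathbf c_a\rangle=m_i\hat h(0)\mathbf 1_{\ell=1}+O(\mathcal E_1). \tag{12}$$
By Lemma 2 and (9), the atoms outside $\mathcal A$ contribute $O(\ell^2\mathcal E_1^2)$. For $a\in\mathcal A_i$ the integer $k$ in (4) equals $\ell$, and
$$x_a\langle\psi,\mathbf c_a\rangle=\pm|x_a|\mathbf 1_{(\ell,p)=1}\hat h(\ell\eta_a)\mathrm e(\ell d_a)+O(|x_a|/F). \tag{13}$$
The sign is negative only if $x_a<0$ and $\ell$ is even. Replacing $\hat h(\ell\eta_a)\mathrm e(\ell d_a)$ by $\hat h(0)$ causes a total error $O(\ell\mathcal E_1)$.

Take $h(u)=1-u$, so that $\hat h(0)=\frac12$ and $\operatorname{Re}\hat h(\eta)=\frac12(\sin\pi\eta/\pi\eta)^2\ge0$. First let $\ell\in\{1,3,5,7\}$. By irrationality, the atoms of $\mathcal A_{i'}$ with $i'\ne i$ contribute $O(1/F)$. Hence
$$\sum_{a\in\mathcal A_i}|x_a|=m_i+O(\mathcal E_1),\qquad\sum_{a\in\mathcal A,\ 105\nmid p}|x_a|=O(\mathcal E_1). \tag{14}$$
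Together with (9), this proves the formula for $W(x)$.

If $105\mid p$, then $s_a<\phi(p)/p\le16/35$, so $x_a<0$ forces $|d_a|\ge3/70$. By (9) and (14),
$$\sum_{a\in\mathcal A,\ x_a<0}|x_a|=O(\mathcal E_1). \tag{15}$$

Finally let $\ell\le1/\mathcal E_1$ be any prime, and take real parts in (12). The negative coefficients in $\mathcal A$ contribute $O(\mathcal E_1)$ by (15). A positive coefficient in $\mathcal A_{i'}$, $i'\ne i$, contributes at least $-O(\ell|d_a|+1/F)\,x_a$, because $\operatorname{Re}\hat h\ge0$ and $k=O(\ell)$ in (4). It follows that $\sum_{a\in\mathcal A_i,\ \ell\nmid p}|x_a|=O(\ell\mathcal E_1)$, and so
$$W(x;\ \ell\nmid p)=O(\ell\mathcal E_1). \tag{16}$$
For $\ell>1/\mathcal E_1$ this bound is trivial. Step 2 completes the proof. ∎

### 3.5. The logarithmic law

**Theorem 4 (Sharp rates).** *Assume* (7) *with $y_{\rm err}=0$. Let $\Delta\to0$ with $L^3\le F\le\Delta^{-1+\kappa}$.*

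*a) Fix $0<\delta<1$. All but $O(\delta)$ of the weight lies on bins that are divisible by at least half of the primes up to $\delta L$. There are at most $P_{\max}^{1-\delta/2+o(1)}$ such bins.*

*b) $\min J-\sum_i(2b_i\theta_i-\theta_i^2)=\Theta(L^{-2})$.*

*c) Let $r=1$. Let $\omega=\omega_1$ range over a fixed compact interval $I\subset(1/T_{\max},\infty)$ of positive length on which $m_1>0$, and choose $x^\star$ measurably in $\omega$. Let $\bar T(\omega)$ be the mean of $T_a$, weighted by $|x_a^\star|$, over the atoms with $|1/T_a-\omega|\le1/F$. These atoms carry all but $O(L^{-2})$ of the weight, and*
$$\sup_{\omega\in I}\Big|\frac1\omega-\bar T(\omega)\Big|=O\Big(\frac1{FL}\Big),\qquad\int_I\Big(\frac1\omega-\bar T(\omega)\Big)d\omega\gtrsim\frac1{FL}.$$

We comment on the statement before proving it. The bins in a) have $\Theta(L/\log L)$ distinct prime factors. This is the maximal order for integers up to $P_{\max}$, and it is the order attained by Ramanujan's highly composite numbers [8]. We call these bins highly composite only in this sense.

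The bias in c) is at least of order $\Delta^{-\kappa}/L$ bins, whereas the nearest bin is within half a bin of the truth. Its sign comes from the use of the shifts $0\le j<\phi(p)$ only. Spreading them to one side creates a phase lag, which the regression offsets by shortening the period.

*Proof.* We keep the notation of the previous proof. Now $\mathcal E_1=O(1/L)$.

a) Let $n_\delta$ be the number of primes up to $\delta L$. Theorem 3 gives $\sum_{\ell\le\delta L}W(x;\ell\nmid p)=O(\delta n_\delta)$, and Markov's inequality gives the first claim. There are $2^{n_\delta}=e^{o(L)}$ sets of such primes. A product of at least $n_\delta/2$ distinct primes is at least $\lceil n_\delta/2\rceil!=e^{(\delta/2+o(1))L}$. Counting multiples gives the second claim.

b) We have $\min J=D(v^0)+\mathcal G$ and $D(v^0)=\sum_i(2b_i\theta_i-\theta_i^2)+O(1/F)$. Step 2 gives $\mathcal G=O(L^{-2})$.

Let $\mathcal P$ be the set of primes in $(3L,6L]$, so that $|\mathcal P|\sim3L/\log L$. An integer $p\le P_{\max}$ has at most $(1+o(1))L/\log L$ prime factors in $\mathcal P$. So at least half of the primes in $\mathcal P$ do not divide $p$. By averaging, some $\ell\in\mathcal P$ has $W(x;\ell\nmid p)\ge W(x)/2$. Then (16) gives $\mathcal E_1\gtrsim1/L$. Since $F\ge L^3$, we get $\mathcal G\gtrsim L^{-2}$.

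c) For $r=1$, all the preceding estimates are uniform in $\omega\in I$. The claim on the weight is part of (9). For $a\in\mathcal A$ we have $F(1/\omega-T_a)=\eta_a\omega^{-2}+O(1/F)$. With (14), this gives
$$F\Big(\frac1\omega-\bar T(\omega)\Big)=\frac1{\omega^2m_1}\sum_{\mathcal A}|x_a|\eta_a+O(L^{-2}). \tag{17}$$
The upper bound follows from (9). For the lower bound we first establish the phase lag, and then convert it into a bias.

*The phase lag.* We claim that, for every $\omega\in I$,
$$\sum_{\mathcal A}|x_a|d_a\gtrsim1/L. \tag{18}$$
Let $h$ be a smooth probability density supported in $[0,\epsilon_0]$, so that $|\hat h(t)-1|\le2\pi\epsilon_0|t|$. We average (12) over $\ell\in\mathcal P$.

An atom outside $\mathcal A$ has a main term in (4) only if $1\le k=O(LT_a)$. That term is $O(1/F)$ unless $|k/T_a-\ell\omega|<\omega/2$, and each $k$ satisfies this inequality for at most one $\ell$. So the sum over $\ell\in\mathcal P$ of $|\langle\psi_{h,\ell\omega},\mathbf c_a\rangle|$ is $O(L^2T_a^2)$. By (9), these atoms contribute $O(1/|\mathcal P|)=o(1)$ to the average.

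The primes in $\mathcal P$ are odd, and at least half of them do not divide a given $p$. Hence (12) and (13) yield
$$\tfrac12\sum_{\mathcal A}|x_a|\le12\pi L\sum_{\mathcal A}|x_a|\big(\epsilon_0|\eta_a|+|d_a|\big)+o(1).$$
The bound $\sum_{\mathcal A}|x_a||\eta_a|=O(1/L)$ does not depend on $h$. Choosing $\epsilon_0$ small therefore gives $\sum_{\mathcal A}|x_a||d_a|\gtrsim1/L$.

If $d_a<0$, then $x_a<0$ or $105\nmid p$. By (14), (15), (9) and Cauchy–Schwarz, such atoms contribute only $O(L^{-3/2})$ to the last sum. This proves (18).

*From lag to bias.* Let $\mathcal V(\omega)=\min J$, which is bounded uniformly in $\Delta$ and $\omega$. By Section 2.2,
$$\mathcal V'(\omega)=\langle\partial_\omega y,v^\star\rangle=-4\pi b_1F\operatorname{Im}\langle u_n\mathrm e(\omega\xi_n),v^\star\rangle .$$
Let $\psi=\psi_{h,\omega}$ with $h(u)=u$. The vector $v^0$ has bounded entries and $\|v^\star-v^0\|=O(1/L)$. So replacing $u_n\mathrm e(\omega\xi_n)$ by $\psi$ changes the inner product by $O(1/F+F^{-1/2}/L)=O(L^{-2})$.

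By (3), $\operatorname{Im}\langle\psi,y\rangle=O(1/F)$. By (9) and (13) with $\ell=1$,
$$\operatorname{Im}\langle\psi,Ax\rangle=\sum_{\mathcal A}|x_a|\int_0^1u\sin2\pi(d_a-\eta_au)\,du+O(L^{-2})=2\pi\sum_{\mathcal A}|x_a|\Big(\frac{d_a}2-\frac{\eta_a}3\Big)+O(L^{-2}).$$
Since $v^\star=y-Ax$, we arrive at
$$\sum_{\mathcal A}|x_a|\eta_a=\frac32\sum_{\mathcal A}|x_a|d_a-\frac{3\mathcal V'(\omega)}{8\pi^2b_1F}+O(L^{-2}).$$
Multiply by the smooth positive function $1/(\omega^2m_1)$ and integrate over $I$. After an integration by parts, the term with $\mathcal V'$ is $O(1/F)$. Now (17) and (18) give the lower bound. ∎

## 4. Discussion and Conclusion

The RDS behaves differently at two scales. At the resolution $1/F$ of the band, it finds real fundamental frequencies for general combs, provided the grid is fine enough. Within one resolution cell, for the inputs (7), it chooses bins by their prime factors. The gain from refining the grid is then logarithmic, because a bin index of size $1/\Delta$ has room only for the primes up to about $\log(1/\Delta)$.

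The results have three limitations.

- We measure the output by the $l_1$ weight that (1) minimizes, while [4] displays the sum of the squared coefficients in each bin. The two have the same support, so our results identify bins at which the displayed energy is nonzero. They do not give the relative brightness of those bins.
- Theorems 3 and 4 concern sums of cosines, with a small perturbation allowed in Theorem 3. We have not determined which bins are selected when the comb has strong higher harmonics.
- The statements are asymptotic, and we report no numerical experiments. The first electrocardiogram example in [4] has $F=60$ Hz, $\Delta=0.04$ Hz and a maternal rate $T\approx1.4$ Hz, so $F\Delta/T^2\approx1.2$. It lies in the transition between Theorem 2 and Proposition 1, which remains to be described.
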